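# Optimal rates for weakly-quasi-convex problems with an angular error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $L$-smooth functions that satisfy the inequality of $\alpha$-weak-quasi-convexity only after the vector $x-x^*$ has been turned through an angle of at most $\delta$. For all $\alpha\in(0,1]$, $\delta\in[0,\pi]$ and $T$ we find, up to absolute constants, the best error attainable in $T$ steps when the parameters are known and the dimension is large. The lower bounds allow randomization and exact minimization over subspaces of fixed dimension. For $\delta\le\pi/3$ and initial distance $R$, the error is of order $LR^2\min\{1,\alpha^{-2}(T^{-2}+\delta^2T^{-1})\}$. A second change of rate occurs at the right angle. Under quadratic growth with a unique minimizer and condition number $\kappa$, relative accuracy $\varepsilon$ takes $\Theta\big((\sqrt\kappa/\alpha+\delta^2\kappa/\alpha^2)\log\frac1\varepsilon\big)$ steps, provided $\kappa$ and $1/\varepsilon$ exceed absolute constants. For $\delta=0$ this shows that the known bound for the restarted conjugate gradients method of Nemirovski is optimal jointly in $\alpha$, $\kappa$ and $\varepsilon$.

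## Introduction

Accelerated methods need much less than convexity. A function is $\alpha$-weakly-quasi-convex [2], or quasar-convex, if
$$\alpha(f(x)-f^*)\le\langle\nabla f(x),x-x^*\rangle$$
for a fixed minimizer $x^*$ and all $x$. Guminov, Gasnikov and Kuruzov [1] proved that on this class the Sequential Subspace Optimization (SESOP) method [3] has error at most $2LR^2/(\alpha^2T^2)$. Under quadratic growth they obtained the complexity $O(\alpha^{-1}\sqrt\kappa\log\frac1\varepsilon)$ for Nemirovski's conjugate gradients method with restarts.

They also observed that replacing the scalar product by the product of the norms gives the weak Polyak–Łojasiewicz (PL) inequality of [5]. That replacement discards all information about the direction of the gradient. In this paper we ask how much of this information the two accelerated bounds need. We allow an error of angle $\delta$ in the direction $x-x^*$, so that $\delta=0$ and $\delta=\pi$ give the two conditions compared in [1].

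Hinder, Sidford and Sohoni [4] showed that the rate of SESOP is optimal among deterministic first-order methods when $\delta=0$. For the related strongly quasar-convex class they gave a lower bound $\Omega(\alpha^{-1}\sqrt\kappa)$, without the factor $\log\frac1\varepsilon$. Acceleration is impossible under the PL inequality [6] and its variants with other exponents [7]. Hermant [8] recovers it for PL functions whose gradient is well aligned with $x-x^*$. Additive gradient errors in SESOP are treated in [9]. We are not aware of earlier bounds for $0<\delta<\pi$.

Theorems 1, 3 and 5 determine the optimal error in high dimension, uniformly in $\alpha$, $\delta$ and $T$. For small angles the bound of [1] keeps its order for about $\delta^{-2}$ steps, and no method can prolong this. For fixed $\alpha$ and $\delta$ and $T\to\infty$, the optimal error divided by $LR^2$ has the following order.

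| $\delta=0$ | $0<\delta<\pi/2$ | $\delta=\pi/2$ | $\delta>\pi/2$ |
|---|---|---|---|
| $T^{-2}$ | $T^{-1}$ | $T^{-1}\log^2T$ | $T^{-\alpha/(\alpha-2\cos\delta)}$ |

Theorems 2 and 4 treat quadratic growth with a unique minimizer and $\kappa$ above an absolute constant. They show that the complexity $\alpha^{-1}\sqrt\kappa\log\frac1\varepsilon$ cannot be improved, and that it survives exactly when $\delta=O(\sqrt\alpha\,\kappa^{-1/4})$.

## Preliminaries

We minimize a function $f:\mathbb R^n\to\mathbb R$ that is $L$-smooth, meaning that its gradient is $L$-Lipschitz in the Euclidean norm. It has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. We write $f^*=f(x^*)$, $\varepsilon_k=f(x_k)-f^*$, $z=x-x_0$ and $u_\pm=\max\{\pm u,0\}$. Smoothness gives $\varepsilon_0\le LR^2/2$ and $\|\nabla f\|^2\le2L(f-f^*)$.

A *method* knows the parameters of the class, as well as $f(x_0)$ and $\nabla f(x_0)$. In one *step* it chooses a linear subspace $V$ of dimension at most $p$ and learns $f$ and $\nabla f$ on the whole of $x_0+V$. After $T$ steps it returns an arbitrary point $\hat x$. Its choices are measurable and may be randomized.

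A gradient evaluation is one step. So is an iteration of either accelerated method of [1], including the exact solution of its subproblem. Our upper bounds use $p\le3$. Our lower bounds hold for every $p$ once $n$ is large enough in terms of the other parameters.

The letter $C$ and the signs $\gtrsim$, $\asymp$ refer to positive absolute constants.

## 1. Conditions

For $\delta\in[0,\pi]$ put
$$K_\delta(a)=\{v:\ \|v\|\le\|a\|,\ \langle v,a\rangle\ge\|a\|^2\cos\delta\},\qquad H_\delta(a,b)=\max_{v\in K_\delta(a)}\langle b,v\rangle .$$

**Definition 1.** Let $\alpha\in(0,1]$. A function $f$ is *$(\alpha,\delta)$-weakly-quasi-convex*, or $(\alpha,\delta)$-WQC, with respect to $x^*$ if for all $x$
$$\alpha(f(x)-f^*)\le H_\delta(x-x^*,\nabla f(x)).\tag{1}$$

By *quadratic growth* with constant $\mu$ we mean that $f(x)-f^*\ge\frac\mu2\|x-x^*\|^2$ for all $x$. This includes uniqueness of the minimizer. We write $\kappa=L/\mu$.

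**Lemma 1.** If $\phi$ is the angle between nonzero vectors $a$ and $b$, then
$$H_\delta(a,b)=\|a\|\|b\|\cos\big((\phi-\delta)_+\big).$$

**Proof.** Let $\|a\|=\|b\|=1$. If $\phi\le\delta$, take $v=b$. Otherwise, any $v\in K_\delta(a)$ has $\langle v,a\rangle=\cos\psi$ with $0\le\psi\le\delta$, and
$$\langle b,v\rangle\le\cos\phi\cos\psi+\sin\phi\sin\psi\le\cos(\phi-\delta).$$
Equality holds for $v=a\cos\delta+u\sin\delta$, where $u$ is the normalized component of $b$ orthogonal to $a$, or $u=0$ if that component vanishes. ∎

Thus $H_\delta$ is symmetric, sublinear in each argument, nondecreasing in $\delta$, and at most $\|a\|\|b\|$. The formula also gives
$$\langle a,b\rangle\le H_\delta(a,b)\le\langle a,b\rangle+\delta\|a\|\|b\|,\tag{2}$$
$$H_\delta(a,b)\ge\|a\|\|b\|\sin\delta\quad\text{if }\langle a,b\rangle\ge0\text{ and }\delta\le\pi/2.\tag{3}$$

For small angles, condition (1) is preserved when we penalize the distance from $x_0$.

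**Lemma 2.** Let $\delta\le\pi/3$, $\rho\ge2\|x_0-x^*\|$ and $P(x)=B(\|z\|-\rho)_+^2$ with $B>0$. Then $P$ is $2B$-smooth, and for all $x$ and $g$
$$H_\delta(x-x^*,g+\nabla P(x))\ge H_\delta(x-x^*,g)+P(x).$$

**Proof.** The squared distance to a ball is $2$-smooth. By sublinearity in the first argument,
$$H_\delta(x-x^*,-z)\le-\|z\|^2\cos\delta+\|x_0-x^*\|\|z\|\le-\tfrac12\|z\|(\|z\|-\rho).$$
Since $\nabla P=2B(\|z\|-\rho)_+z/\|z\|$, we get $H_\delta(x-x^*,-\nabla P)\le-P$. Now apply sublinearity to $g=(g+\nabla P)-\nabla P$. ∎

### 1.1. Relationship with other conditions

By Lemma 1, condition (1) is $\alpha$-weak-quasi-convexity when $\delta=0$. When $\delta=\pi$ it is the weak PL inequality $\alpha(f-f^*)\le\|\nabla f\|\|x-x^*\|$. The $O(1/T)$ bound of [5] for the latter class involves the radius of a sublevel set, which $R$ does not control.

Small angles arise when a convex function is written in slightly distorted coordinates. Let $f=F\circ\Phi$, where $F$ is convex and differentiable and $\|\Phi'(x)-I\|\le\sigma<1/3$ everywhere. Convexity gives
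$$f(x)-f^*\le\langle\nabla f(x),v\rangle,\qquad v=\Phi'(x)^{-1}(\Phi(x)-\Phi(x^*)).$$
Here $\|v-(x-x^*)\|\le\sigma'\|x-x^*\|$ with $\sigma'=2\sigma/(1-\sigma)$. So (1) holds with $\alpha=1/(1+\sigma')$ and $\delta=\arcsin\sigma'$.

## 2. Subspace optimization

Let $\omega_0=1$, and let $\omega_k>0$ solve $\omega_k^2-\omega_k=\omega_{k-1}^2$. Then $\omega_k\ge(k+1)/2$.

**Algorithm 1 (SESOP [3]).** For $k=0,\dots,T-1$:

1. Set $g_k=\nabla f(x_k)$ and $q_k=\sum_{i\le k}\omega_ig_i$.
2. Let $x_{k+1}$ minimize $f$ on $x_0+\operatorname{Lin}\{g_k,\ x_k-x_0,\ q_k\}$.

The proof in [1, 3] extends to our setting with one additional term. Put
$$Q_T=\frac1{\alpha^2T^2}+\frac{\delta^2}{\alpha^2T}.$$

**Theorem 1.** Let $f$ be $L$-smooth and $(\alpha,\delta)$-WQC.

(a) If the set $\{f\le f(x_0)\}$ lies within distance $r$ of $x^*$, then SESOP satisfies $\varepsilon_T\le4Lr^2Q_T$.

(b) If $\delta\le\pi/3$, then SESOP applied to $f+\frac L2(\|z\|-2R)_+^2$ satisfies $\varepsilon_T\le128LR^2Q_T$.

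**Proof.** (a) The minimization step makes $g_k$ orthogonal to $x_k-x_0$ and to $q_{k-1}$. The values $f(x_k)$ do not increase, so (1) and (2) give
$$\alpha\varepsilon_k\le\langle g_k,x_0-x^*\rangle+\delta r\|g_k\|.$$
Let $S=\sum_{k<T}\omega_k\varepsilon_k$ and $G^2=\sum_{k<T}\omega_k^2\|g_k\|^2=\|q_{T-1}\|^2$. Summing with weights $\omega_k$ and using the Cauchy–Schwarz inequality, we get $\alpha S\le r(1+\delta\sqrt T)G$.

Each iteration does at least as well as a gradient step with step size $1/L$. Hence
$$G^2\le2L\sum_{k<T}\omega_k^2(\varepsilon_k-\varepsilon_{k+1})=2L(S-\omega_{T-1}^2\varepsilon_T).$$
It follows that
$$\omega_{T-1}^2\varepsilon_T\le\frac{r(1+\delta\sqrt T)}\alpha G-\frac{G^2}{2L}\le\frac{Lr^2(1+\delta\sqrt T)^2}{2\alpha^2}.$$
It remains to use $\omega_{T-1}\ge T/2$.

(b) The penalized function is $2L$-smooth, is at least $f$, and equals $f$ at $x_0$ and $x^*$. It is $(\alpha,\delta)$-WQC by Lemma 2. On its initial sublevel set the penalty is at most $LR^2/2$, so $\|z\|\le3R$ there. Apply (a) with $r=4R$. ∎

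Quadratic growth bounds the sublevel sets, so in that case every angle is allowed.

**Theorem 2.** Let $f$ be $L$-smooth and $(\alpha,\delta)$-WQC with quadratic growth, and put
$$M=\frac{\sqrt\kappa}\alpha+\frac{\delta^2\kappa}{\alpha^2}.$$
SESOP restarted every $\lceil32M\rceil$ steps at least halves $f-f^*$ in each cycle.

**Proof.** Theorem 1(a) with $r^2=2\varepsilon_0/\mu$ gives $\varepsilon_T\le8\kappa Q_T\varepsilon_0$. For $T\ge32M$ we have $8\kappa Q_T\le\frac1{128}+\frac14$. ∎

## 3. Conditional gradient method

For large angles the iterates must be allowed to leave the ball of radius $O(R)$. Put $\gamma=-\cos\delta$ and
$$D(\theta)=\int_0^{\alpha^{-1}\ln(1/\theta)}e^{\gamma u}\,du,\qquad0<\theta\le1.$$
This function decreases and $D(1)=0$. So there is a unique $\theta_T\in(0,1)$ with
$$\theta_T=Q_T\,D(\theta_T)^2.\tag{4}$$
We will show that the optimal error is of order $LR^2\theta_T$.

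If $\delta\le\pi/3$, then $D\le2$, and $D(\theta)\ge3/4$ for $\theta\le1/4$. Therefore
$$\min\{1/4,\ Q_T/2\}\le\theta_T\le\min\{1,\ 4Q_T\}\qquad(\delta\le\pi/3).\tag{5}$$
If $\theta_T>1/4$, the point $x_0$ already has error at most $2LR^2\theta_T$. If $\theta_T\le1/4$ and $\delta\le\pi/3$, Theorem 1(b) gives error at most $256LR^2\theta_T$. For the remaining case we add a rotation to the Frank–Wolfe step [12].

**Algorithm 2.** Define $k_0>0$ by $k_0/(T+k_0)=\sqrt{\theta_T}$. For $k=0,\dots,T-1$:

1. Set $g_k=\nabla f(x_k)$. If $g_k=0$, return $x_k$, which is a minimizer by (1).
2. Let $v_k$ maximize $\langle g_k,v\rangle$ over $K_\delta(x_k-x_0)$, as in the proof of Lemma 1.
3. Set $x_{k+1}=x_k-\eta_k\big(v_k+Rg_k/\|g_k\|\big)$, where $\eta_k=\dfrac2{\alpha(k+1+k_0)}$.

**Theorem 3.** Let $f$ be $L$-smooth and $(\alpha,\delta)$-WQC, with $\delta>\pi/3$ and $\theta_T\le1/4$. Then Algorithm 2 has error at most $163LR^2\theta_T$.

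**Proof.** Write $\theta=\theta_T$ and $D=D(\theta)$. Since $\gamma\ge-1/2$, we have $D\ge\int_0^{\ln4}e^{-u/2}du=1$. Since $\delta>1$, equation (4) gives $\alpha^2T\theta\ge D^2$. Thus $\alpha^2k_0\ge\alpha^2T\sqrt\theta\ge2$. With $\Lambda_k=\sum_{i<k}\eta_i$ we obtain
$$\eta_k\le1,\qquad\sum_k\eta_k^2\le\frac4{\alpha^2k_0}\le2,\qquad\Lambda_T\le\frac2\alpha\ln\frac{T+k_0}{k_0}=\frac1\alpha\ln\frac1\theta.$$

Let $\rho_k=\|x_k-x_0\|$. By the definition of $K_\delta$,
$$\rho_{k+1}\le\rho_k\sqrt{1+2\gamma\eta_k+\eta_k^2}+\eta_kR\le e^{\gamma\eta_k+\eta_k^2/2}\rho_k+\eta_kR.$$
Unrolling this recursion gives
$$\rho_k\le eR\sum_{i<k}\eta_ie^{\gamma(\Lambda_k-\Lambda_{i+1})}\le e^2R\int_0^{\Lambda_k}e^{\gamma u}du\le8RD.$$

So the vector $v_k+Rg_k/\|g_k\|$ has norm at most $9RD$. Its scalar product with $g_k$ is
$$H_\delta(x_k-x_0,g_k)+R\|g_k\|\ge H_\delta(x_k-x^*,g_k)\ge\alpha\varepsilon_k.$$
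By smoothness, $\varepsilon_{k+1}\le(1-\alpha\eta_k)\varepsilon_k+\frac{81}2L\eta_k^2R^2D^2$. This implies
$$(k+1+k_0)^2\varepsilon_{k+1}\le(k+k_0)^2\varepsilon_k+162LR^2D^2/\alpha^2.$$
Summing over $k$, we get $\varepsilon_T\le\theta\varepsilon_0+162LR^2D^2/(\alpha^2T)\le163LR^2\theta$. ∎

## 4. Lower bounds

### 4.1. Chains

Our hard functions reveal their coordinates one group at a time. The use of flat pieces and a random rotation follows [10, 11]. Each function is defined for all large $n$ and has its minimum at $x^*=0$, with $f(0)=0$. Upper indices denote coordinates. The distance $R_0=\|x_0\|$ and all numbers in the next definition and lemma are independent of $n$.

**Definition 2.** A function $f$ is a *$T$-chain of height $\Delta$* if there are $\xi>0$, integers $0\le n_0\le\dots\le n_{T+2}\le\bar n$ and differentiable functions $\varphi_k$ with the following property. For $k=1,\dots,T+2$, whenever $|z^{(j)}|<\xi$ for all $n_{k-1}<j\le\bar n$, we have
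$$f(x)=\varphi_k\big(z^{(1)},\dots,z^{(n_k)},\|z\|^2\big)\ge\Delta.$$

**Lemma 3.** Let $f$ be an $L_0$-smooth $(\alpha,\delta)$-WQC $T$-chain of height $\Delta$. Suppose that for $\|z\|\ge\rho$ it also satisfies (1) with the angle $\min\{\delta,\pi/3\}$. Then there is a $CL_0$-smooth $(\alpha,\delta)$-WQC function $\bar f\ge f$ with $\bar f(0)=0$ and $\bar f(x_0)=f(x_0)$ such that, for large $n$, every $T$-step method has expected error at least $\Delta/2$ on some rotation of $\bar f$ about $x_0$.

**Proof.** We first make the function radial far from $x_0$. Increase $\rho$ so that $\rho\ge2R_0$. Fix a nondecreasing $C^\infty$ function $\chi$ with
$$\chi=0\text{ on }(-\infty,1],\qquad\chi=1\text{ on }[2,\infty).$$
Let $f_1=\big(1-\chi(\|z\|/(2\rho))\big)f$. Where the cutoff varies we have $f\le CL_0\rho^2$ and $\|\nabla f\|\le CL_0\rho$. So $f_1$ is $L_1$-smooth with $L_1=CL_0\ge L_0$. Put
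$$P=5L_1(\|z\|-\rho)_+^2,\qquad\bar f=f_1+P.$$

For $\|z\|\le\rho$ nothing has changed. For $\rho\le\|z\|\le2\rho$ we have $\bar f=f+P$, and (1) follows from Lemma 2 with the angle $\min\{\delta,\pi/3\}$.

For $\|z\|\ge2\rho$ we have $\|z\|-\rho\ge\frac25\|x\|$, so $P\ge\frac{L_1}2\|x\|^2\ge f$. Moreover,
$$\langle\nabla P,x\rangle\ge10L_1(\|z\|-\rho)(\|z\|-R_0)\ge2P,\qquad\langle\nabla f_1,x\rangle\ge f_1-\tfrac{L_1}2\|x\|^2\ge f_1-P.$$
Hence $\langle\nabla\bar f,x\rangle\ge\bar f$, which implies (1).

Now consider the open set
$$O_k=\{\|z\|>4\rho\}\cup\{|z^{(j)}|<\xi\text{ for all }n_{k-1}<j\le\bar n\}.$$
On it $\bar f$ equals $\bar\varphi_k=\big(1-\chi(\|z\|/(2\rho))\big)\varphi_k+P$. We also have $\bar f\ge\Delta$ on $O_k$. On its first part this holds because $\bar f\ge L_0R_0^2/2\ge f(x_0)\ge\Delta$.

Take a uniformly random orthonormal basis $u_1,\dots,u_n$ and use the coordinates $z^{(j)}=\langle u_j,z\rangle$. Fix the random seed of the method. Count the initial information as the query $V_1=\{0\}$ and the output as the query $V_{T+2}=\operatorname{Lin}\{\hat x-x_0\}$.

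Consider an auxiliary run in which query $k$ is answered with $\bar\varphi_k$. We extend the method arbitrarily to any answers on which it is undefined. In this run $V_k$ depends only on $u_1,\dots,u_{n_{k-1}}$. Given these vectors, each later $u_j$ is uniform on the unit sphere of a subspace of dimension at least $n-\bar n$. Its projection onto $V_k$ therefore has expected squared norm at most $p/(n-\bar n)$.

By Markov's inequality and a union bound, for large $n$ the following event has probability at least $1/2$: these projections have norm less than $\xi/(4\rho)$ for all $k\le T+2$ and $n_{k-1}<j\le\bar n$. On this event $x_0+V_k\subset O_k$ for every $k$. The true run then coincides with the auxiliary run, and $\bar f(\hat x)\ge\Delta$. Averaging over the seed and the basis finishes the proof. ∎

To obtain prescribed values of $L$ and $R$, we pass to $\frac{LR^2}{CL_0R_0^2}\bar f(R_0x/R)$. This rescaling preserves (1).

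All our chains use $\chi$ and one more function. Let $\sigma$ be a convex $C^\infty$ function with $\sigma(u)=u_+$ for $|u|\ge1$, and put
$$\beta(u)=\chi(u)\,\sigma(20-u^2),\qquad\Upsilon(u)=u^2+\beta(u).$$
Then $\beta\ge0$, both $\beta$ and $\beta'$ vanish outside $(1,5)$, and $\Upsilon=20$ on $[2,4]$. Since $0\le\sigma'\le1$, we have $u\Upsilon'(u)\ge0$. So for $\vartheta\in[0,1]$
$$u\big(2u+\vartheta\beta'(u)\big)\ge2(1-\vartheta)u^2\ \text{ for all }u,\qquad u^2+\vartheta\beta(u)\le25\ \text{ on }(1,5).\tag{6}$$

### 4.2. Quadratic growth

**Lemma 4.** There is an absolute constant $c_1\in(0,1]$ with the following property. Let $m,T\ge1$ be integers and let $n$ be large. For every $T$-step method there is an $L$-smooth $(\alpha,\delta)$-WQC function with $\|x_0-x^*\|=R$ and quadratic growth constant $c_1L\min\{1,Q_m\}$ on which
$$\mathbb Ef(\hat x)-f^*\ge c_1e^{-T/m}\max\big\{f(x_0)-f^*,\ LR^2\min\{1,Q_m\}\big\}.$$

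**Proof.** Replacing $\delta$ by $\min\{\delta,\pi/3\}$ shrinks the class and changes $Q_m$ by a factor of at most $9$. So assume $\delta\le\pi/3$. Let $N=T+2+m$ and $w_i=e^{-i/m}$ for $1\le i\le N$. Then
$$\sum_iw_i\le m,\qquad\sum_{i\ge j}w_i\le2mw_j,\qquad\sum_{i>T+2}w_i\ge me^{-3-T/m}.\tag{7}$$
We build two functions, each with its own constant $c$, that satisfy
$$F(x)\ge c^2\|x\|^2,\qquad H_\delta(x,\nabla F(x))\ge\tfrac32\alpha F(x).\tag{8}$$
In both cases we write $\Sigma=\langle\nabla F(x),x\rangle$.

*First function.* We combine a chain of the type used in [4] with geometrically decreasing scales, as in [6]. Let $c=\min\{\frac12,\frac1{1200\alpha m}\}$. The coordinates of $x$ are $\sqrt{w_i}\,y_i$, the starting point has all $y_i=3$, and
$$F=cw_1y_1^2+\sum_{i=2}^Nw_i\big(d_i-\tfrac c2\big)_+^2+c^2\sum_{i=1}^Nw_i\Upsilon(y_i),\qquad d_i=|y_i-y_{i-1}|.$$
Since $w_i\le w_{i-1}$, each term is $C$-smooth in $x$. Each coordinate enters a bounded number of terms, so $F$ is $C$-smooth. The growth bound in (8) follows from $\Upsilon(u)\ge u^2$.

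All terms of
$$\Sigma=2cw_1y_1^2+\sum_{i\ge2}2w_id_i\big(d_i-\tfrac c2\big)_++c^2\sum_iw_iy_i\Upsilon'(y_i)$$
are nonnegative. Comparing term by term gives $F\le\Sigma/2+25c^2A$, where $A$ is the sum of $w_i$ over the indices with $1<y_i<5$. If $A=0$, this proves (8).

Otherwise let $j$ be the first index with $y_j>1$, so that $A\le2mw_j$. We claim that $\Sigma\ge cw_j/4$. If $y_1\ge1/2$, the first term of $\Sigma$ suffices. If not, let $j-k$ be the last index before $j$ with $y_{j-k}<1/2$. The following $k$ increments $d_i$ sum to at least $1/2$. The $k-1$ intermediate values lie in $[1/2,1]$, where $y\Upsilon'(y)\ge1/2$. Using $2d(d-c/2)_+\ge d^2-c^2/4$, we get
$$\frac\Sigma{w_j}\ge\frac1{4k}-\frac{kc^2}4+\frac{(k-1)c^2}2=\frac1{4k}+\frac{kc^2}4-\frac{c^2}2\ge\frac c2-\frac{c^2}2\ge\frac c4.$$
Thus $25\alpha c^2A\le200\alpha cm\Sigma\le\Sigma/6$. Hence $\alpha F\le\frac23\Sigma$, and (8) follows.

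If $|y_i-3|<c/4$ for all $i\ge k$, the terms with index $i>k$ add up to the constant $20c^2\sum_{i>k}w_i$. Also $\|x_0\|^2\le9m$. Since $cm\ge1/1200$, we have $F(x_0)\le9c+20c^2m\le Cc^2m$. By (7), for $k\le T+2$ all such points satisfy
$$F(x)\gtrsim e^{-T/m}\max\{F(x_0),\ c^2\|x_0\|^2\}.\tag{9}$$

*Second function.* Let $\delta>0$ and $c=\min\{\frac12,\frac\delta{300\alpha\sqrt m}\}$. Each link now has a short coordinate $\sqrt{w_i}\,y_i$, which keeps the gradient large, and a long coordinate $\sqrt{w_i}\,s_i/c$, which keeps the minimizer far away. The starting point has $y_i=s_i=3$ for $1\le i\le N$. With $y_0=0$, put
$$F=\sum_{i=1}^Nw_i\Big[y_i^2+s_i^2+\chi(y_{i-1})\big(\beta(s_i)+\chi(s_i)\beta(y_i)\big)\Big].$$
As before, $F$ is $C$-smooth and $F\ge c^2\|x\|^2$.

Derivatives falling on a factor $\chi$ contribute nonnegative amounts to $\Sigma$. By (6), so do all other derivatives, and a variable $u\notin(1,5)$ of link $i$ contributes at least $2w_iu^2$. The $i$-th bracket agrees to first order with $y_i^2+s_i^2$ unless $y_{i-1}>1$ and $s_i>1$. Let $A$ be the sum of $w_i$ over these exceptional indices. Then (6) gives
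$$\Sigma\ge0,\qquad F\le\Sigma/2+50A.$$

If $A=0$, this proves (8). Otherwise let $j$ be the first index with $y_j>1$, so that $A\le2mw_j$. Since $\chi(y_{j-1})=0$, we have $\partial F/\partial y_j\ge2w_j$. Therefore
$$\|\nabla F\|\ge2\sqrt{w_j}\ge\sqrt{2A/m}.$$
The long coordinates give $\|x\|\ge\sqrt A/c$. By (3) and $\sqrt2\sin\delta\ge\delta$,
$$H_\delta(x,\nabla F)\ge\frac{\delta A}{c\sqrt m}\ge300\alpha A.$$
Together with $H_\delta\ge\Sigma$, this gives $\alpha F\le(\frac12+\frac16)H_\delta$, which is (8).

If $y_i,s_i\in(2,4)$ for all $i\ge k$, every bracket with $i>k$ equals $40$. Since $F(x_0)\le40m$ and $c^2\|x_0\|^2\le18m$, inequality (9) again holds for $k\le T+2$.

*Extension to $\mathbb R^n$.* Take the function with the larger $c$, so that $c^2\gtrsim\min\{1,Q_m\}$. Let $\bar n$ be its number of coordinates. Order them by links, and let $n_k$ count the coordinates of the first $k$ links. Pad $x_0$ with zeros and put
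$$F_1=F+\sum_{j>\bar n}(x^{(j)})^2,\qquad\Psi=\sum_{j\le\bar n}(z^{(j)})^2\big(1-\chi(|z^{(j)}|/\xi)\big),\qquad f=F_1+\Psi.$$
The function $F_1$ still satisfies (8), because $K_\delta(a)\times K_\delta(b)\subset K_\delta((a,b))$.

The function $\Psi$ is nonnegative and $C$-smooth, with $\Psi(x_0)=0$, $\Psi\le4\bar n\xi^2$ and $\|\nabla\Psi\|\le C\sqrt{\bar n}\,\xi$. The first $\bar n$ coordinates of $x_0$ are nonzero, so for all small $\xi$ it vanishes on a fixed ball about the origin. Hence for small $\xi$, independent of $n$,
$$\Psi+\|\nabla\Psi\|\|x\|\le\tfrac12\alpha c^2\|x\|^2\le\tfrac12\alpha F_1.$$
It follows that $H_\delta(x,\nabla f)\ge\frac32\alpha F_1-\|\nabla\Psi\|\|x\|\ge\alpha f$.

Finally, let $k\le T+2$ and $|z^{(j)}|<\xi$ for $n_{k-1}<j\le\bar n$. For small $\xi$, the function $F$ depends there only on the first $n_k$ coordinates and satisfies (9). The remaining coordinates contribute exactly $\|z\|^2-\sum_{j\le n_k}(z^{(j)})^2$ to $f-F$. So $f$ is a $T$-chain with height given by (9). Apply Lemma 3 and rescale. Quadratic growth is preserved because $\bar f\ge f$. ∎

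**Theorem 4.** There is an absolute constant $\kappa_0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, $\alpha\in(0,1]$, $\delta\in[0,\pi]$ and $T\ge1$, and let $n$ be large. For every $T$-step method there is an $L$-smooth $(\alpha,\delta)$-WQC function with quadratic growth constant $\mu$ on which
$$\mathbb Ef(\hat x)-f^*\gtrsim e^{-CT/M}\big(f(x_0)-f^*\big),\qquad M=\frac{\sqrt\kappa}\alpha+\frac{\delta^2\kappa}{\alpha^2}.$$

**Proof.** One of the two summands of $M$ is at least $M/2$. So $\kappa Q_m\ge M/(4m)$ whenever $m\le M$. Take $\kappa_0=16/c_1^2$ and $m=\lfloor c_1M/4\rfloor$. Then $m\ge\max\{1,c_1M/8\}$ and $c_1L\min\{1,Q_m\}\ge\mu$. Apply Lemma 4. ∎

By Theorems 2 and 4, relative accuracy $\varepsilon$ takes $\Theta(M\log\frac1\varepsilon)$ steps whenever $\kappa\ge\kappa_0$ and $\varepsilon$ is below an absolute constant.

### 4.3. The general case

**Theorem 5.** Let $\alpha\in(0,1]$, $\delta\in[0,\pi]$ and $T\ge1$, and let $n$ be large. For every $T$-step method there is an $L$-smooth function, $(\alpha,\delta)$-WQC with respect to a minimizer at distance $R$ from $x_0$, on which
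$$\mathbb Ef(\hat x)-f^*\gtrsim LR^2\theta_T.$$

**Proof.** For $\delta\le\pi/3$, use (5) and Lemma 4 with $m=T$.

Let $\delta>\pi/3$, so that $\gamma>-1/2$. We place a chain at the end of a long slope that leads away from $x^*$. At that distance, (1) allows the chain to have a very small gradient.

*The slope.* Put $b=D(\theta_T)/2$. The inverse function of $D$ is $E(u)=(1+\gamma u)^{-\alpha/\gamma}$, read as $e^{-\alpha u}$ when $\gamma=0$. If $\gamma<0$, then $D<1/|\gamma|$. So in all cases we have on $[0,b]$
$$1+\gamma u\ge\tfrac12,\qquad\theta_T\le E\le1,\qquad(1+\gamma u)E'=-\alpha E,\qquad|E''|\le8.$$
Set
$$m=2T+4,\quad\Delta=\min\Big\{\frac{\theta_T}2,\ \frac{(b+1)^2}{1600\alpha^2m}\Big\},\quad\lambda=\sqrt{\frac\Delta{25m}},\quad a=\frac{2\Delta}{E(b)}\le1.$$
By (4), $\theta_T\le44b^2/(\alpha^2T)$. Hence $\Delta\gtrsim\theta_T$.

Define $\tau$ by requiring that $\tau=0$ on $[b+\frac32,\infty)$, that $\tau'$ is continuous, and that
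$$\tau'(t)=\begin{cases}0,&t\le-2,\\-a\alpha,&-1\le t\le1,\\aE'(t-1),&1\le t\le b+1,\end{cases}$$
with $\tau'$ affine on $[-2,-1]$ and on $[b+1,b+\frac32]$. Then $\tau$ is nonnegative, nonincreasing and $8$-smooth. Since $|\tau'(b+1)|\le4\Delta$,
$$\tau\le\tfrac14|\tau'|\le\Delta\ \text{ on }[b+1,\infty),\qquad\tau+\Delta\le aE(t-1)\ \text{ on }[1,b+1],\qquad\tau+\Delta\le4a\ \text{ on }\mathbb R.\tag{10}$$

*The function.* Let the first coordinates of $x$ be $t,y_1,\dots,y_m,s$. With $\bar\chi=\chi(s/32)$, put
$$f=t_-^2+\|y\|^2+\bar\chi\Big[\tau(t)+\lambda^2\sum_{i=2}^m\chi(y_{i-1}/\lambda)\,\beta(y_i/\lambda)\Big].$$
The bracket is nonnegative, at most $C$, and $C$-smooth. Its gradient is therefore bounded by $C$, and $f$ is $C$-smooth.

Start at $y_i=3\lambda$ and $s=96$, with all other coordinates zero. Then $R_0\le C$. If $s$ and $y_k,\dots,y_m$ are within $\lambda$ of their starting values, then $\bar\chi=1$ and each index $i>k$ contributes the constant $20\lambda^2$. So $f$ is a $T$-chain of height $10m\lambda^2=2\Delta/5$, with $n_k=k+1$, $\bar n=m+2$ and $\xi=\lambda$.

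*Estimates for the gradient.* Fix a point $x=(t,x')$ and write $\nabla f(x)=g=(-\ell,g')$, where $\ell=2t_-+\bar\chi|\tau'(t)|$. Let $I=\{i:\lambda<y_i<5\lambda\}$. By (6) we can split $f(x)=d+h$ with
$$d=t_-^2+\|y\|^2-\bar\chi\sum_{i\in I}y_i^2,\qquad0\le h\le\bar\chi\big(\tau+25\lambda^2|I|\big)\le\bar\chi(\tau+\Delta).$$
Again by (6), $\langle g',x'\rangle\ge2(d-t_-^2)\ge0$. If $I\ne\emptyset$, the first index with $y_j>\lambda$ gives $\|g'\|\ge2\lambda$. If $\bar\chi>0$, then $\|x'\|\ge32$.

Put $J=H_{\pi/2}(x,g)$. We claim that
$$J\ge\ell\|x'\|,\qquad J\ge\|g'\|\|x\|,\qquad J\ge2d.\tag{11}$$
For $t\le0$ we have $\langle g,x\rangle\ge2d\ge0$, so $J=\|g\|\|x\|$ and (11) is clear. For $t>0$, the first two bounds follow from the vectors
$$\big(-\|x'\|,\ tx'/\|x'\|\big)\quad\text{and}\quad\big(0,\ \|x\|g'/\|g'\|\big),$$
which lie in $K_{\pi/2}(x)$. If a denominator vanishes, the corresponding bound is trivial. The third bound follows from the second.

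Next, take any angle $\vartheta$ and put $\nu=-\cos\vartheta$. Let $v_0=(-\nu t,|\nu|x')$ if $t>0$, and $v_0=|\nu|x$ otherwise. Then
$$\|v_0\|=|\nu|\|x\|,\qquad\langle v_0,x\rangle\ge-\nu\|x\|^2,\qquad\langle g,v_0\rangle\ge\nu t_+\ell+2|\nu|d.$$
The first two relations show that $v_0+(1-|\nu|)K_{\pi/2}(x)\subset K_\vartheta(x)$. Using $J\ge d+J/2$, we obtain
$$H_\vartheta(x,g)\ge\nu t_+\ell+d+\tfrac12(1-|\nu|)J.\tag{12}$$

*Estimates for $h$.* We show that
$$\alpha h\le(1+\gamma(t-1))\,\ell\quad\text{if }t\in[1,b+1],\qquad\qquad8\alpha h\le J\quad\text{otherwise}.\tag{13}$$
The first bound follows from (10) and the equation for $E'$. For the second we may assume $\bar\chi>0$, so that $J\ge32\ell$. There are three cases.

- If $t<1$, then $\ell\ge\bar\chi a\alpha$ and $h\le4a\bar\chi$.
- If $t>b+1$ and $I=\emptyset$, then $h\le\bar\chi\tau\le\ell/4$.
- If $t>b+1$ and $I\ne\emptyset$, then $h\le2\Delta$. The choice of $\Delta$ gives $b+1\ge200\alpha m\lambda$, so $J\ge2\lambda(b+1)\ge16\alpha\Delta$.

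In each case $8\alpha h\le J$.

*Verification of (1).* It suffices to prove $H_\delta(x,g)\ge d+\alpha h$. Note that $t_+\ell>0$ implies $t\le b+2$ and $J\ge32\ell$.

Let $t\in[1,b+1]$. Since $16(1-|\gamma|)\ge1-\gamma$ for $\gamma\in[-\frac12,1]$, inequalities (12) and (13) give
$$H_\delta\ge d+(\gamma t+1-\gamma)\ell\ge d+\alpha h.$$

Let $t\notin[1,b+1]$. If $\gamma\ge0$, then $H_\delta\ge J\ge d+\alpha h$ by (11) and (13). If $\gamma<0$, then $|\gamma|(b+2)\le3/2$, so $|\gamma|t_+\ell\le J/8$. Now (12) gives $H_\delta\ge d+J/8\ge d+\alpha h$.

*The angle $\pi/3$ far from the origin.* Let $\|x\|\ge9(b+2)$. If $t_+\ell>0$, then $\|x'\|\ge8t$. So in all cases $8t_+\ell\le J$, and (12) gives $H_{\pi/3}\ge d+J/8$. On $[1,b+1]$ we have $1+\gamma(t-1)\le t$, so (13) now gives $8\alpha h\le J$ for every $t$. Thus $H_{\pi/3}(x,g)\ge\alpha f(x)$.

All assumptions of Lemma 3 hold. After rescaling, the expected error is $\gtrsim LR^2\Delta\gtrsim LR^2\theta_T$. ∎

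## 5. Discussion

Theorems 1, 3 and 5 show that the optimal error in high dimension is $\asymp LR^2\theta_T$. The table in the Introduction follows from (4). As $\theta\to0$, the function $D(\theta)$ tends to $1/\cos\delta$ for acute angles, equals $\alpha^{-1}\ln(1/\theta)$ at the right angle, and grows like $\theta^{-\gamma/\alpha}/\gamma$ for obtuse angles.

This determines how far the assumption of [1] can be relaxed in direction. The rate $LR^2/(\alpha^2T^2)$ tolerates an angle of order $T^{-1/2}$, and the complexity $\alpha^{-1}\sqrt\kappa\log\frac1\varepsilon$ tolerates an angle of order $\sqrt\alpha\,\kappa^{-1/4}$. At larger angles the terms containing $\delta^2$ dominate. Neither randomization nor exact minimization over larger subspaces of fixed dimension removes them.

As in [1], Theorems 1 and 2 count an exact three-dimensional minimization as one step and do not bound its cost. Algorithm 2 needs only gradients, but it uses $\alpha$, $\delta$, $R$ and $T$. The lower bounds say nothing about a fixed dimension, and we have not tried to optimize the constants.

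## References

1. S. Guminov, A. Gasnikov, I. Kuruzov. Accelerated methods for weakly-quasi-convex optimization problems. arXiv:1710.00797.
2. M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. *Journal of Machine Learning Research* 19, 2018.
3. G. Narkiss, M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.
4. O. Hinder, A. Sidford, N. S. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. arXiv:1906.11985.
5. D. Csiba, P. Richtárik. Global convergence of arbitrary-block gradient methods for generalized Polyak–Łojasiewicz functions. arXiv:1709.03014.
6. P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*, 2023.
7. S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278.
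8. J. Hermant. Acceleration for Polyak–Łojasiewicz functions with a gradient aiming condition. arXiv:2602.10022.
9. I. Kuruzov, F. Stonyakin. Sequential subspace optimization for quasar-convex optimization problems with inexact gradient. *OPTIMA*, 2021.
10. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
11. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming* 184, 2020.
12. M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3, 1956.
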